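# Pinning in Lexicographic Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lexicographic flow with priority given to short edges has been proposed as a model of bird migration. We ask how the grid of observation sites affects the result. For two regions of unit-capacity points of $\mathbb Z^2$ separated by a gap nearly parallel to an axis, we find the exact scaling limit. The midline of the gap obeys an explicit degenerate diffusion equation. Below a critical slope, the flow locks onto the grid rows and the midline is pinned. We then show that for planar populations of bounded variation, grids of mesh at most $h$ give residual capacities that agree to within $O(\sqrt h)$ in $L^1$, and that pinning attains this bound.

## 1 Introduction

In the *transportation problem*, flow is sent from a set $U$ of *producers* to a set $V$ of *consumers*, subject to a capacity at each node. Kozen [6] studied the version in which edges have priorities and the flow is maximized lexicographically, one priority class at a time. With unit capacities this is the *rank-maximal matching* problem [5]. In Kozen's application, the capacities are bird populations on consecutive days, shorter edges have higher priority, and the flow is read as a pattern of migration.

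The birds are spread over a continent, but the sites at which they are counted are chosen by the observer. In this paper we ask what trace that choice leaves on the flow. A square grid of mesh $h$ distorts each distance by $O(h)$, so one might expect an error of that order. In fact the error can be of order $\sqrt h$, because of a phase transition that can be computed exactly.

Take unit capacities on $\mathbb Z^2$, with producers on the left and consumers on the right of a nearly vertical gap. As longer and longer edges are used, the gap widens. Suppose it has width $\tau$ and its midline is tilted from the vertical by a slope $s$, and put $q=|s|\sqrt{2\tau}$. We let the number $N$ of rows tend to infinity, with $\tau$ of order $N$ and a midline that starts as a Lipschitz profile of amplitude $\sqrt N$. There are three regimes.

1. Where $q\le 1/2$, almost all the flow runs exactly along the rows of the grid.
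2. Where $1/2\le q\le1$, a fraction $2q-1$ of the flow leaves its row, and the mean tilt of the flow is $(2q-1)/q^2$ times that of the normal to the midline.
3. Where $q\ge1$, the mean direction of the flow is normal to the midline, and no effect of the grid remains at this order.

The midline therefore obeys a heat equation whose conductivity vanishes at small slopes. We prove this law only for the geometry just described. Unequal capacities and other orientations remain open.

Our proofs also apply to the greedy matching that repeatedly joins a closest pair. That matching has been studied for its cost [9, 10] and, as a stable matching, for random point sets [4]. The closest work is that of Echenique, Root and Sandomirskiy [2], who obtain stable matchings of measures as limits of optimal transport plans and describe their structure, chiefly on the line. For transport with quadratic cost, $O(\sqrt h)$ discretization bounds are given in [8]. We know of no published analysis of grid effects in lexicographic flow. Lattice pinning itself is familiar from other interface models, such as [1]. We borrow two techniques: the blow-up method of Fonseca and Müller [3], and the averaging over translations used by Kuznetsov [7] for conservation laws.

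Section 2 defines the instances and the limit equation. Section 3 shows that the two sides of the gap stay regular, however ties are resolved. Section 4 proves the scaling limit (Theorem 4.5). Finally, Section 5 shows that for populations of bounded variation, the effect of the grid on residual capacities is never of larger order than the effect of pinning.

## 2 Problem Statement

An instance consists of two finite sets $U,V$ of points in the plane, regarded as disjoint sets of nodes, and a positive capacity $c$ on each node. Every pair in $U\times V$ is an edge, and its *length* is the Euclidean distance. There are no anchors in the sense of [6]; that is, no node is required to be saturated. A *flow* assigns nonnegative values to the edges, with the total at each node at most its capacity. It is *lexicographically maximum* if it maximizes the total on the shortest edges, subject to that the total on the next shortest, and so on.

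The *residual capacity* $c_\tau(u)$ is $c(u)$ minus the flow at $u$ on edges of length at most $\tau$. Call a flow *greedy* if, for every $\tau$, no edge of length at most $\tau$ has $c_\tau>0$ at both ends.

**Lemma 2.1** *Every lexicographically maximum flow is greedy.*

*Proof.* Suppose $(u,v)$ violates the condition at $\tau$. Each of $u,v$ is unsaturated or has flow on an edge longer than $\tau$. Add a small amount of flow to $(u,v)$, removing it from those longer edges where necessary. The result is lexicographically greater. □

### 2.1 Strip Instances

Fix $T>1$ and a Lipschitz function $\varphi:[0,1]\to\mathbb R$. For $1\le j\le N$, let $s_j=\lfloor\sqrt N\varphi(j/N)\rfloor$. The *strip instance* $(N,\varphi)$ has unit capacities and nodes

$$U=\{(x,j)\mid -2TN\le x\le s_j\},\qquad V=\{(x,j)\mid N+s_j\le x\le 2TN\},$$

where $x\in\mathbb Z$ and $1\le j\le N$. An edge from $(x,j)$ to $(x',k)$ has *span* $m=x'-x$ and *offset* $D=k-j$. It is *level* if $D=0$ and *slanted* otherwise. We take $N$ large enough that all spans are positive.

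Given a flow $f$, let $a_j(\tau)$ be $-s_j$ plus the flow out of the producers of row $j$ on edges of length at most $\tau$. Let $b_j(\tau)$ be $N+s_j$ plus the flow into the consumers of row $j$ on such edges. We will see that for an integral greedy flow and $\tau\le TN$, the gap in row $j$ extends from $-a_j$ to $b_j$. The rescaled *midline* is

$$H_N(y,t)=\frac{b_j(Nt)-a_j(Nt)-N}{2\sqrt N},\qquad j=\max(1,\lceil Ny\rceil),$$

for $(y,t)\in\Omega=[0,1]\times[1,T]$. The direction of the flow is recorded by two measures on $\Omega$,

$$W_N=\frac2{N^2}\sum_e f(e)\frac{D_e}{\sqrt N}\,\delta_{(j_e/N,\,\tau_e/N)},\qquad Z_N=\frac2{N^2}\sum_{e\text{ slanted}}f(e)\,\delta_{(j_e/N,\,\tau_e/N)}.$$

Here $j_e$, $D_e$ and $\tau_e$ are the producer row, offset and length of $e$, and the sums are over $N<\tau_e\le TN$. The total flow will have asymptotic density $N^2/2$ on $\Omega$. Thus $W_N$ measures the local mean of $D/\sqrt N$, and $Z_N$ measures the fraction of flow that leaves its row.

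### 2.2 The Limit Equation

Define

$$\theta(q)=\begin{cases}0,&0\le q\le\frac12,\\ (2q-1)/q^2,&\frac12\le q\le1,\\ 1,&q\ge1,\end{cases}\qquad\quad \zeta(q)=\begin{cases}0,&0\le q\le\frac12,\\ 2q-1,&\frac12\le q\le1,\\ 1,&q\ge1,\end{cases}$$

and $F(t,p)=tp\,\theta(\sqrt{2t}\,|p|)$. The function $F$ is continuous, and nondecreasing in $p$. The limit equation is

$$H_t=\tfrac14\,\partial_yF(t,H_y),\qquad H(\cdot,1)=\varphi,\tag{2.1}$$

with no flux at $y=0,1$. By a *solution* we mean a continuous function $H$ on $\Omega$, uniformly Lipschitz in $y$, such that for all $t$ and all $\psi\in C^2[0,1]$,

$$\int_0^1\psi\,(H(\cdot,t)-\varphi)\,dy=-\frac14\int_1^t\!\!\int_0^1\psi'\,F(s,H_y)\,dy\,ds.$$

**Lemma 2.2** *Equation (2.1) has at most one solution.*

*Proof.* Let $v=H-\tilde H$ be the difference of two solutions, and let $K=F(t,H_y)-F(t,\tilde H_y)$. Let $v_i(t)$ be the coefficients of $v$ in the orthonormal cosine basis $(\psi_i)$ of $L^2[0,1]$. Then $v_i(t)^2=-\frac12\int_1^t\int_0^1Kv_i\psi_i'$. The series $\sum_i v_i\psi_i'$ is the sine series of $v_y$. Summing over $i$ gives $\|v(\cdot,t)\|_2^2=-\frac12\iint Kv_y$, which is nonpositive since $F$ is nondecreasing in $p$. □

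## 3 Regularity of the Fronts

In this section and the next, $f$ is an integral greedy flow in a strip instance, and *edge* means an edge carrying flow. Implied constants depend only on $\varphi$ and $T$.

If a node is on an edge of length $\tau$, then every node nearer the gap on the same side of its row is closer to the other end of that edge. By greediness, all such nodes are on edges shorter than $\tau$. Each side of each row is therefore used up in order, at most one node at each length. Until a row is exhausted, its foremost unused nodes are $(-a_j,j)$ and $(b_j,j)$.

Let $v(j,k)=(a_j+b_k,\,k-j)$ be the vector from the foremost producer of row $j$ to the foremost consumer of row $k$. In the state just before length $\tau$,

$$|v(j,k)|\ge\tau\quad\text{for all }j,k.\tag{3.1}$$

Every edge of length $\tau$ joins a pair attaining equality. Conversely, every pair attaining equality has at least one end on an edge of length $\tau$.

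Let $\Lambda\ge1$ be a Lipschitz constant for $\varphi$, and let $L$ be the largest *even* integer not exceeding $\sqrt N/\Lambda$. The parity is what protects the next lemma against ties.

**Lemma 3.1** *For large $N$ and all $\tau\le TN$:*

(i) *$|a_j(\tau)-a_k(\tau)|\le1$ and $|b_j(\tau)-b_k(\tau)|\le1$ whenever $|j-k|\le L$;*

(ii) *every edge of length $\tau$ has offset $O(\sqrt N)$ and span $\tau-O(1)$;*

(iii) *no row is exhausted, and $\tau<a_j(\tau)+b_j(\tau)\le\max(\tau,N)+O(1)$.*

*Proof.* We use induction over the edge lengths. Initially (i) holds by the choice of $L$, and $a_j+b_j=N$. Below, $a$ and $b$ denote the state just before length $\tau$.

Consider an edge of length $\tau$ from row $j$ to row $k$, with vector $(m,D)$. By (3.1) and (i),

$$\tau\le a_j+b_j\le m+1+|D|/L,$$

and the same holds for $a_k+b_k$. Hence $D^2=(\tau-m)(\tau+m)\le2\tau(1+|D|/L)$, which gives (ii). It also gives the upper bound in (iii) for the rows that change, and the other rows keep their previous bound. This bound prevents exhaustion. The lower bound in (iii) is then greediness.

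For (i), we first make an observation about the same edge. Suppose $a_{j'}=a_j-1$ and $|j-j'|\le L$. Then $D\ne0$, for otherwise $m\ge N$ and $|v(j',k)|^2\le(m-1)^2+L^2<m^2$. Say $D>0$, and let $k'$ be the row nearest to $j'$ among those within $L$ of $k$. Then $a_{j'}+b_{k'}\le m$ and $|k'-j'|\le D$. By (3.1), both are equalities, so

$$j'=j-L,\qquad k'=k-L,\qquad b_{k'}=b_k+1,\qquad |v(j',k')|=\tau.\tag{3.2}$$

In particular, $j'$ and $k$ lie strictly on opposite sides of $j$. The symmetric statements hold for $D<0$, and with producers and consumers exchanged.

Now suppose (i) fails after length $\tau$. By symmetry, we are in the situation (3.2), and no producer of row $j'$ is used at length $\tau$. Then the consumer of row $k'$ is used at length $\tau$, by an edge from some row $j''\ne j'$. Since $b_k=b_{k'}-1$ and $k=k'+L$, the observation applied to this edge gives $j''<k'$.

Write $\{j',j''\}=\{i_1,i_2\}$ with $i_1<i_2<k'$. The vectors $v_1=v(i_1,k')$ and $v_2=v(i_2,k')$ both have length $\tau$, so $a_{i_1}<a_{i_2}$. Also $a_{i_2}<a_{i_2+1}$, by (3.1) for the pair $(i_2+1,k')$. Thus $a_{i_2+1}\ge a_{i_1}+2$, and the induction hypothesis forces $i_2-i_1\ge L$. With $\eta=(-1,L)$, we obtain

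$$\langle v_1-v_2,\eta\rangle=(a_{i_2}-a_{i_1})+L(i_2-i_1)\ge|\eta|^2.\tag{3.3}$$

On the other hand, $|v_2+\eta|=|v(i_2,k)|\ge\tau$ and $|v_1-\eta|\ge|v(i_1+L,k')|\ge\tau$. These say that

$$2\langle v_2,\eta\rangle\ge-|\eta|^2,\qquad 2\langle v_1,\eta\rangle\le|\eta|^2.$$

Both inequalities are strict, because $|\eta|^2=1+L^2$ is odd. This contradicts (3.3). □

Level edges have integer length. The next lemma says that few slanted edges tie with them.

**Lemma 3.2** *For an integer $\tau\in[N,TN]$, any interval of at most $\sqrt N$ rows meets $O(1)$ slanted edges of length $\tau$.*

*Proof.* Such an edge has $D^2\ge\tau^2-(\tau-1)^2\ge N$. If it goes from row $j$ to row $k>j$, then (3.1) gives $b_i>b_k$ for $j\le i<k$. So within an interval of $\sqrt N$ rows, the consumer rows of these edges have distinct values of $b$. By Lemma 3.1(i), there are $O(1)$ such values. Negative offsets are symmetric, and by Lemma 3.1(ii) only $O(1)$ intervals of consumer rows need be considered. □

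## 4 The Scaling Limit

### 4.1 Overview of the Proof

Lemma 3.1 gives convergent subsequences, and conservation of flow relates the limits of $H_N$ and $W_N$. It remains to express the mean offset in terms of the slope.

To do so, we follow the mean width $\sigma$ of the gap in a small box. Because spans are integers, (3.1) gives a lower bound on $\sigma$ that depends on the fractional part of $\tau$. An energy identity shows that this bound is nearly attained whenever slanted edges are being used. The evolution from one integer length to the next then reduces to a map of one real variable.

### 4.2 Compactness

**Lemma 4.1** *Every subsequence has a further subsequence along which $H_N\to H$ uniformly, while $W_N$ and $Z_N$ converge weakly to measures with bounded densities $W$ and $Z$. The function $H$ is Lipschitz in $y$ and $\frac12$-Hölder in $t$, and for $\psi\in C^2[0,1]$,*

$$\int_0^1\psi\,(H(\cdot,t)-\varphi)\,dy=\frac14\int_1^t\!\!\int_0^1\psi'\,W\,dy\,ds.\tag{4.1}$$

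*Proof.* By Lemma 3.1(iii), a row meets at most $\tau'-\tau+O(1)$ edges with lengths in $(\tau,\tau']$. Together with (ii), this bounds $|W_N|$ and $Z_N$, and shows that their weak limits have bounded densities. It also shows that $H_N(\cdot,1)\to\varphi$ uniformly.

An edge from row $j$ to row $k$ lowers $H_N$ by $1/(2\sqrt N)$ in row $j$ and raises it by the same amount in row $k$. Taylor's formula and (ii) give, uniformly in $t<t'$,

$$\int_0^1\psi\,(H_N(\cdot,t')-H_N(\cdot,t))\,dy=\frac14\int_{[0,1]\times(t,t']}\psi'\,dW_N+o(1).$$

By (i), $|H_N(y,t)-H_N(y',t)|\le O(|y-y'|)+o(1)$. Taking for $\psi$ a bump of width $r\le1$ and integral 1, we get

$$|H_N(y,t')-H_N(y,t)|\le O(r+|t'-t|/r)+o(1).$$

The lemma follows from the Arzelà–Ascoli theorem. □

### 4.3 The Width of the Gap

Fix such a subsequence. Almost every interior point $(y_0,t_0)$ of $\Omega$ is a Lebesgue point of $H_y$, $W$ and $Z$ with respect to boxes of size $r\times r^2$. Fix one, and put

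$$p=H_y(y_0,t_0),\qquad q=\sqrt{2t_0}\,|p|.$$

Reversing the order of the rows if necessary, assume $p\le0$.

Consider the functions $(H(y_0+ry,t_0+r^2t)-H(y_0,t_0))/r$ on $[-2,2]^2$. They are equicontinuous and vanish at the origin. As $r\to0$, their $y$-derivatives tend to $p$ in $L^1$. By (4.1), their $t$-derivatives tend to 0 as distributions. They therefore converge uniformly to $py$.

Now let $r=r_N\to0$, and put $n=r\sqrt N$. Let $\chi(y)=\max(0,1-|y-y_0|/r)$. If $r_N$ decreases slowly enough, then $n\to\infty$ and

(a) $H_N(y,t)=H(y_0,t_0)+p(y-y_0)+o(r)$, uniformly for $|y-y_0|\le2r$ and $|t-t_0|\le2r^2$;

(b) the integrals of $r^{-3}\chi$ over $t_0\le t\le t_0+r^2$ against $W_N$ and $Z_N$ tend to $W(y_0,t_0)$ and $Z(y_0,t_0)$.

For an integer $M$, *round $M$* consists of the edges with lengths in $[M,M+1)$. We consider the $n^2+O(1)$ rounds contained in $[Nt_0,Nt_0+n^2]$. Process their edges one at a time in order of length, taking level edges first in a tie. All error terms below are uniform over these rounds.

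Let $\omega_j$ be proportional to $\chi(j/N)$, with $\sum_j\omega_j=1$. Then $\omega_j=O(1/(rN))$, and

$$|\omega_j-\omega_k|=O\big(1/(nrN)\big)\quad\text{if }|j-k|=O(\sqrt N).\tag{4.2}$$

The *mean width* is $\sigma=\sum_j\omega_j(a_j+b_j)$. An edge $e$ from row $j$ to row $k$ increases it by $\Delta_e=\omega_j+\omega_k$. Each round has $O(rN)$ edges with $\Delta_e>0$, and their increments total $O(1)$.

Write $\sigma_e$ for the mean width just before $e$ is processed, $m_e$ for the span of $e$, and $d_e=D_e/\sqrt{2Nt_0}$. Since $D_e^2=(\tau_e-m_e)(\tau_e+m_e)$,

$$|d_e|=\sqrt{\tau_e-m_e}+o(1).\tag{4.3}$$

By (b) and (4.2),

$$W(y_0,t_0)=\lim\frac{\sqrt{2t_0}}{n^2}\sum_e\Delta_ed_e,\qquad Z(y_0,t_0)=\lim\frac1{n^2}\sum_{e\text{ slanted}}\Delta_e.\tag{4.4}$$

Finally, let $\lambda_j=N/2+\sqrt N\,(H(y_0,t_0)+p(j/N-y_0))$, and define the deviations

$$\alpha_j=a_j+\lambda_j-\sigma/2,\qquad \beta_j=b_j-\lambda_j-\sigma/2.$$

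By (a) and Lemma 3.1(iii), both are $o(n)$ for $|j/N-y_0|\le2r$. Note that $\sum_j\omega_j(\alpha_j+\beta_j)=0$, and that $\lambda_{j+D}-\lambda_j=-qd$ when $d=D/\sqrt{2Nt_0}$.

Define

$$S(\tau)=\max_{m\in\mathbb Z,\ m<\tau}\big(m+1+q\sqrt{\tau-m}\big).$$

This function is nondecreasing, and $S(\tau+1)=S(\tau)+1$. The maximum is attained with $\tau-m=O(1)$.

**Lemma 4.2** *Just before length $\tau$, we have $\sigma\ge S(\tau)-o(1)$. For every slanted edge, $m_e+1+qd_e\le S(\tau_e)+o(1)$.*

*Proof.* Let $m$ attain the maximum, and let $D\ge0$ be the largest integer with $m^2+D^2<\tau^2$. Then $d=\sqrt{\tau-m}+o(1)$. By (3.1) and integrality, $a_j+b_{j+D}\ge m+1$ for all $j$ in the support of $\omega$. Averaging,

$$m+1\le\sum_j\omega_j(a_j+b_{j+D})=\sigma-qd+\sum_j(\omega_{j-D}-\omega_j)\beta_j.$$

The last sum is $o(1)$ by (4.2). The second statement follows from (4.3), since a slanted edge has $m_e<\tau_e$. □

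**Lemma 4.3** $\displaystyle\sum_e\Delta_e(\sigma_e-m_e-1-qd_e)=o(n^2)$.

*Proof.* The energy $\mathcal E=\frac12\sum_j\omega_j(\alpha_j^2+\beta_j^2)$ is $o(n^2)$ at all times. An edge $e$ from row $j$ to row $k$ changes it by

$$\omega_j(\alpha_j+\tfrac12)+\omega_k(\beta_k+\tfrac12)-\tfrac14\Delta_e^2.$$

Since $\alpha_j+\beta_k=m_e+qd_e-\sigma_e$, this equals

$$\tfrac12\Delta_e(m_e+1+qd_e-\sigma_e)+\tfrac12(\omega_j-\omega_k)(\alpha_j-\beta_k)-\tfrac14\Delta_e^2.$$

The last two terms are $o(1/(rN))$, by (4.2). Sum over the $O(rNn^2)$ edges with $\Delta_e>0$. □

### 4.4 A Single Round

For round $M$, let $M+z$, $M+z'$ and $M+1+z''$ be the values of $\sigma$ before the round, after its level edges, and after the round. Thus $z''$ is the $z$ of the next round, and all three numbers are bounded. Let $\kappa=S(0)$.

**Lemma 4.4** *In all but $o(n^2)$ rounds,*

$$z'=1+|1-z|+o(1),\qquad z''=\max(z'-1,\kappa)+o(1),$$

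*and the slanted edges of the round satisfy*

$$\sum\Delta_e=\max(1+\kappa-z',0)+o(1),\qquad \sum\Delta_ed_e=\frac q2\,\big|\{\tau\in(0,1]\mid S(\tau)>z'\}\big|+o(1).$$

*Proof.* Before the round, every row has width $a_j+b_j\ge M$. Let $\gamma$ be the total $\omega$-weight of the rows of width exactly $M$, so that $z\ge1-\gamma$. Each such row meets an edge of length $M$. By Lemma 3.2, this edge is level except in rows of total weight $o(1)$. A level edge widens its row by 2. Hence

$$z'=z+2\gamma+o(1)\ge2-z-o(1).$$

As $z'\ge z$ too, we have $z'-1\ge|1-z|-o(1)$. The level edges therefore contribute

$$\int_z^{z'}(s-1)\,ds+o(1)=\tfrac12\big((z'-1)^2-(z-1)^2\big)+o(1)\ \ge\ -o(1)$$

to the sum in Lemma 4.3. A slanted edge contributes $\Delta_e$ times

$$\big(\sigma_e-S(\tau_e)\big)+\big(S(\tau_e)-m_e-1-qd_e\big),$$

and both brackets are at least $-o(1)$ by Lemma 4.2.

Since the whole sum is $o(n^2)$, in all but $o(n^2)$ rounds both the level contribution and the total slanted contribution are $o(1)$. Consider such a round. The formula for $z'$ is immediate.

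Subtract $M$ from all lengths, spans and widths. The intervals $[\sigma_e,\sigma_e+\Delta_e)$ of the slanted edges then tile $[z',1+z'')$. Those with $\tau_e=0$ have total length $o(1)$, by Lemma 3.2. So for all $s\in[z',1+z'')$ outside a set of measure $o(1)$, the edge whose interval contains $s$ satisfies $0<\tau_e<1$ and

$$s=S(\tau_e)+o(1)=m_e+1+qd_e+o(1).\tag{4.5}$$

Since $S(\tau_e)\le S(1)=1+\kappa$, it follows that $1+z''\le\max(z',1+\kappa)+o(1)$. The reverse inequality follows from Lemma 4.2 and the monotonicity of $\sigma$. This proves the formulas for $z''$ and $\sum\Delta_e$.

If $q=0$, then $\kappa=0$ and $\sum\Delta_e=o(1)$, so the last formula holds as well. Suppose $q>0$. On $(0,1]$, the function $S$ is continuous and strictly increasing. It is the maximum of finitely many branches, any two of which cross at most once. Away from finitely many points, therefore, the maximizing $m$ is unique and

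$$S'(\tau)=\frac q{2d^*(\tau)},\qquad\text{where } d^*(\tau)=\sqrt{\tau-m}.$$

By (4.3) and (4.5), outside a set of $s$ of measure $o(1)$ we have $\tau_e=S^{-1}(s)+o(1)$, the span $m_e$ is the maximizer, and $d_e=d^*(S^{-1}(s))+o(1)$. Integrating over $s$ and substituting $s=S(\tau)$ gives the last formula. □

### 4.5 The Three Regimes

By Lemma 4.4, in all but $o(n^2)$ rounds $z$ is transformed, up to $o(1)$, by the 1-Lipschitz map

$$z\mapsto\max(|1-z|,\kappa).$$

Also $z\ge\kappa-o(1)$ by Lemma 4.2. Start this map from any bounded $z\ge\kappa$. After a bounded number of steps, it reaches the fixed point $\kappa$ if $\kappa\ge\frac12$, and the invariant interval $[\kappa,1-\kappa]$ if $\kappa<\frac12$. An exceptional round thus disturbs only boundedly many of its successors. In all but $o(n^2)$ rounds, $z$ is within $o(1)$ of that point or interval.

If $q\le1$, then $S(\tau)=1+q\sqrt\tau$ on $(0,1]$, because $q\sqrt{\tau+i}\le q\sqrt\tau+i$ for integers $i\ge0$. In this case $\kappa=q$. If $q\ge1$, then $\kappa\ge q\ge1$, and $S(0+)=\max(1,\kappa)=\kappa$. Omitting errors of $o(1)$, there are three cases.

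1. If $q<\frac12$, then $z'=2-z\ge1+q$. Both sums in Lemma 4.4 vanish.
2. If $\frac12\le q\le1$, then $z'=2-q$. Hence $\sum\Delta_e=2q-1$, and the set where $S>z'$ has measure $1-(1-q)^2/q^2=(2q-1)/q^2$.
3. If $q\ge1$, then $z'=\kappa$. Hence $\sum\Delta_e=1$, and $S>z'$ on all of $(0,1]$.

In each case, the two sums are $\zeta(q)$ and $q\theta(q)/2$. The remaining rounds contribute $O(1)$ each. By (4.4),

$$W(y_0,t_0)=t_0|p|\,\theta(q)=-F(t_0,p),\qquad Z(y_0,t_0)=\zeta(q).$$

This holds almost everywhere, so (4.1) says that $H$ solves (2.1). By Lemma 2.2, the limit does not depend on the subsequence.

The integral greedy flows were chosen arbitrarily, so the convergence is uniform over that choice. The lexicographically maximum flows form a face of the bipartite matching polytope. By Lemma 2.1, each is therefore a convex combination of integral greedy flows. Since $H_N$, $W_N$ and $Z_N$ are affine in the flow, we arrive at the following.

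**Theorem 4.5** *Fix $T>1$ and a Lipschitz function $\varphi$. For each $N$, take any lexicographically maximum flow, or any integral greedy flow, in the strip instance $(N,\varphi)$. Then $H_N$ converges uniformly on $\Omega$ to the unique solution $H$ of*

$$H_t=\frac t4\,\partial_y\Big(\theta\big(\sqrt{2t}\,|H_y|\big)\,H_y\Big),\qquad H(\cdot,1)=\varphi,$$

*with no flux at $y=0,1$. The measures $W_N$ and $Z_N$ converge weakly to the measures with densities $-tH_y\,\theta(\sqrt{2t}\,|H_y|)$ and $\zeta(\sqrt{2t}\,|H_y|)$.*

An edge normal to the midline would have $D/\sqrt N=-tH_y$ to leading order. Thus $\theta$ is the factor by which the grid suppresses the tilt of the flow.

**Corollary 4.6** *We have $H(\cdot,t)=\varphi$ for all $t\in[1,T]$ iff $|\varphi'|\le1/\sqrt{8T}$ almost everywhere. In that case, all but a fraction $o(1)$ of the flow on edges of length at most $TN$ is on level edges.*

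*Proof.* The constant-in-time function $\varphi$ is a solution iff $F(t,\varphi')=0$ almost everywhere, that is, iff $\sqrt{2T}\,|\varphi'|\le\frac12$. Then $Z_N\to0$. Edges of length at most $N$ carry only $O(N)$ flow, by Lemma 3.1(iii). □

## 5 Dependence on the Grid

We now allow general populations, and show that the error caused by pinning is of the largest possible order.

Let $P,Q\ge0$ be densities on $\mathbb R^2$ with mass and variation at most $B$, meaning that for all $\xi\in\mathbb R^2$,

$$\|P\|_1+\|Q\|_1\le B,\qquad \|P(\cdot+\xi)-P\|_1+\|Q(\cdot+\xi)-Q\|_1\le B|\xi|.$$

Consider an instance in which $U$ and $V$ lie on a common square grid, of any position and orientation. Spread the capacity of each node uniformly over the grid cell centered there. Call the instance an *$h$-discretization* of $(P,Q)$ if the mesh is at most $h$ and the resulting pair of densities is within $Bh$ of $(P,Q)$ in $L^1$. Given a flow, let $P_\tau$ and $Q_\tau$ be the residual capacities $c_\tau$ on $U$ and $V$, spread in the same way.

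**Theorem 5.1** *Let $f,f'$ be greedy flows, for example lexicographically maximum flows, in two $h$-discretizations of $(P,Q)$, where $h\le1$. For all $\tau\ge0$,*

$$\|P_\tau-P'_\tau\|_1+\|Q_\tau-Q'_\tau\|_1\le CB\sqrt h,$$

*where $C$ is an absolute constant. The order $\sqrt h$ is attained by lexicographically maximum flows, for populations that depend on $h$ but have bounded $B$.*

*Proof.* We may assume $h\le1/16$. Put $\rho=\sqrt h$.

A *producer bird* is a point $(x,a)\in\mathbb R^2\times(0,\infty)$, with *position* $x$ and *time*

$$R(x,a)=\inf\{\tau\ge0\mid P_\tau(x)<a\}\in[0,\infty].$$

Thus $R(x,a)>\tau$ iff $a\le P_\tau(x)$. Consumer birds are defined from $Q_\tau$ in a second copy of the same space. The birds of time $\ell\in(0,\infty)$ over the cell of a node have measure equal to the flow at that node on edges of length $\ell$. Cut them into layers, one for each such edge, and match the layers by translation. This gives a measure-preserving pairing in which the two birds of a pair have the same time $\ell$ and are at distance $\ell$. By greediness, any producer bird $\mu$ and consumer bird $\nu$, at positions $x$ and $y$, satisfy

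$$\min(R(\mu),R(\nu))\le|x-y|+2h.\tag{5.1}$$

We need two estimates, which hold equally for $f'$ and its times $R'$.

First, *the pairs with $\ell\le\rho$ have measure $O(B\rho)$*. Let $G=P_0-Q_0$. Edges of length 0 do not change this difference, so $G$ is within $Bh$ of $P-Q$. Greediness gives $P_0Q_0=0$. Let $g(x)$ be the average of $\operatorname{sgn}G$ over the disc of radius $4\rho$ about $x$. Then $|g|\le1$, and $|g(x)-g(y)|\le1$ when $|x-y|\le\rho$. So the measure in question is at most

$$\int(1-g)P_0+\int(1+g)Q_0=\int(\operatorname{sgn}G-g)\,G\le\sup_{|\xi|\le4\rho}\|G(\cdot+\xi)-G\|_1=O(B\rho).$$

Second, *for $\ell\ge\rho$, the positions of birds with times in $[\ell,\ell+2h]$ occupy a fraction $O(h/\rho)$ of any disc of radius $\rho$*. By symmetry, consider producers. Let $Y$ be the closure of the set of positions of consumer birds with time at least $\ell$. By (5.1) and the pairing, the positions in question lie in the shell

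$$\{x\mid \ell-2h\le\operatorname{dist}(x,Y)\le\ell+2h\}.$$

Cover the shell by eight classes, one for each of eight equally spaced unit vectors $e$. Put $x$ in class $e$ if the unit vector from $x$ toward some nearest point of $Y$ is within $\frac12$ of $e$. Moving such a point by $se$, where $0\le s\le\ell-2h$, reduces its distance to $Y$ by at least $s/2$. Hence two points of class $e$ on a line parallel to $e$ are either within $8h$ of each other or more than $\rho/2$ apart. Each chord of the disc parallel to $e$ meets the class in length $O(h)$, and the estimate follows.

Now let $R'_\xi(x,a)=R'(x+\xi,a)$ and

$$A_\xi(\tau)=\|P_\tau-P'_\tau(\cdot+\xi)\|_1+\|Q_\tau-Q'_\tau(\cdot+\xi)\|_1.$$

This is the measure of the set of birds for which exactly one of $R,R'_\xi$ exceeds $\tau$. A bird enters the set at the earlier of its two times and leaves at the later. Therefore

$$A_\xi(\tau)-A_\xi(0)=\int_{0<R\le\tau}\operatorname{sgn}(R'_\xi-R)+\int_{0<R'_\xi\le\tau}\operatorname{sgn}(R-R'_\xi).$$

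Group the first integral by the pairs of $f$. A pair $(\mu,\nu)$ of time $\ell$ contributes

$$\operatorname{sgn}(R'_\xi(\mu)-\ell)+\operatorname{sgn}(R'_\xi(\nu)-\ell).$$

By (5.1) for $f'$, this is nonpositive unless one of $R'_\xi(\mu),R'_\xi(\nu)$ lies in $[\ell,\ell+2h]$. Choose $\xi$ uniformly from the disc of radius $\rho$ about the origin. By the two estimates, the expectation of the first integral is at most $O(B\rho+Bh/\rho)$. The second integral is symmetric, and $A_\xi(0)=\|G-G'(\cdot+\xi)\|_1=O(B\rho)$. Thus $A_\xi(\tau)$ has expectation $O(B\sqrt h)$. The same bound holds with $f$ replaced by $f'$, and the triangle inequality gives the upper bound.

For sharpness, take $T=2$, $\varphi(y)=y/4$ and $h=1/N$. Let $P$ and $Q$ be the indicators of the regions

$$-4\le x\le\sqrt h\,\varphi(y)\qquad\text{and}\qquad 1+\sqrt h\,\varphi(y)\le x\le4,\qquad 0\le y\le1.$$

Scale the strip instances $(N,\varphi)$ and $(4N,2\varphi)$ to meshes $h$ and $h/4$, giving each node the area of its cell as capacity. Both are $h$-discretizations of $(P,Q)$, with $B$ an absolute constant.

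By Corollary 4.6, the first instance is pinned, while the limit $\tilde H$ for the second satisfies $\tilde H(\cdot,t)\ne2\varphi$ for some $t\in(1,2]$. By Theorem 4.5 and Lemma 3.1(iii), the residual producers at length $t$ end at

$$x=\frac{1-t}2+\sqrt h\,\big(\varphi(y)+o(1)\big)\qquad\text{and}\qquad x=\frac{1-t}2+\sqrt h\,\big(\tfrac12\tilde H(y,t)+o(1)\big),$$

respectively. Hence $\|P_t-P'_t\|_1/\sqrt h$ tends to $\int_0^1|\varphi-\frac12\tilde H(\cdot,t)|\,dy>0$. □
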